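# Multipliers and the corrective term in Efron–Stein and Fuk–Nagaev inequalities for unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Consider an iid sample and a countable class of functions with square integrable envelope. We show that, in the Efron–Stein inequality for a symmetric statistic, the leave-one-out differences may be reduced by the modulus of any function of the class, chosen after seeing the sample. The price is the wimpy standard deviation plus a worst-case multiplier average. For every law and every sample size, this price has the smallest possible order among inequalities valid for all symmetric statistics of the randomized sample. We deduce Fuk–Nagaev inequalities for suprema, centered at the mean and with the optimal Gaussian constant. For $p>2$, we prove that the inequality with a weak moment of order $p$ holds in a separable Banach space without any corrective term if and only if the space has Rademacher type larger than $2p/(p+2)$.

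**Keywords:** concentration inequalities, empirical processes, multiplier processes, Rademacher type.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be iid with values in a standard Borel space $\mathcal Y$, and let $(f_t)_{t\in\mathcal T}$ be a countable family of measurable real functions on $\mathcal Y$. Write $\|x\|=\sup_t|x_t|$ and
$$X_{k,t}=f_t(Y_k),\qquad S_n=X_1+\dots+X_n,\qquad M_k=\|X_k\|,\qquad \sigma^2=\sup_t\mathbb E X_{1,t}^2 .$$
We always assume that $\mathbb EM_1^2<\infty$. Given real numbers $c_t$ bounded from above, set
$$Z=\sup_{t\in\mathcal T}\,(S_{n,t}+c_t).\tag{1.1}$$
In every statement about $Z$, the variables $X_{k,t}$ are centered. The letter $C$ denotes universal constants, which may change from line to line.

When $\mathcal T$ has one element, the variance of $Z$ is $n\sigma^2$. In general a corrective term has to be added. We ask which quantity governs this term, and when it can be dispensed with.

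For bounded variables, Talagrand's inequality [Tal96], in the forms of Bousquet [Bou03] and of Klein and Rio [KR05], corrects the variance by a multiple of the expected supremum. For unbounded variables, the inequalities of Adamczak [Ada08] and of Einmahl and Li [EL08] measure deviations from $(1+\varepsilon)\mathbb E\|S_n\|$. The Efron–Stein inequality [ES81] and its extension to higher moments [BBLM05] keep the exact centering, but involve $\mathbb E\sup_t\sum_kX_{k,t}^2$. Estimating this quantity costs a logarithm even in Hilbert space [Rud99]. The Fuk–Nagaev inequality of Mollenhauer and Fiedler [MF25] for smooth spaces uses the strong variance in place of $\sigma^2$.

Our starting point is the work of Marchina [Mar21]. Using a martingale decomposition and an exchangeability argument, he proved a Fuk–Nagaev inequality for $Z-\mathbb EZ$ in which $\sigma$ is replaced by $\sigma+\sqrt{v_n}$. His term $v_n$ is built from the envelope and from the expected suprema of $S_1,\dots,S_n$. We replace it by a multiplier average, and we determine the Banach spaces in which the correction can be omitted.

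### 1.1. Quantiles and weak moments

For an integrable variable $\xi$ and $0<u<1$, let
$$Q_\xi(u)=\inf\{z:\mathbb P(\xi>z)\le u\},\qquad \widetilde Q_\xi(u)=\frac1u\int_0^uQ_\xi(v)\,dv .$$
Thus $\mathbb P(\xi>\widetilde Q_\xi(u))\le u$. The Conditional Value-at-Risk $\widetilde Q_\xi$ is subadditive in $\xi$, and
$$\widetilde Q_\xi(u)\le\inf_{\lambda>0}\lambda^{-1}\big(\log\mathbb Ee^{\lambda\xi}+\log(1/u)\big);\tag{1.2}$$
see [Pin14, Theorem 3.4]. For $\xi\ge0$, put $\Lambda_p(\xi)=\sup_{z>0}z\,\mathbb P(\xi>z)^{1/p}$. When $\mathcal T$ has one element and $p>2$, Rio [Rio17] proved that
$$\widetilde Q_{Z-\mathbb EZ}(u)\le\sigma\sqrt{2n\log(1/u)}+Cp\,\Lambda_p(M_1)\,(n/u)^{1/p}.\tag{1.3}$$

### 1.2. Aim and organization of the paper

Section 2 contains an Efron–Stein type inequality for general symmetric statistics, together with its converse. Section 3 extends (1.3) to suprema and characterizes the spaces in which (1.3) survives with only a change of constant in its last term. The proofs are in Section 4 and Appendix A. Unlike those of [Mar21], our constants are not explicit, apart from the one in front of $\sigma$ in Section 3.

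In the main argument we do not reveal the observations in their given order. We explore the sample space, always at the place of least influence. This leads to a multiplier process whose weights are chosen adaptively. The difficulty is to show that they do no better than independent weights.

### 1.3. About the corrective term

Call $(w_k)$ a *multiplier* if the pairs $(w_k,Y_k)$ are iid, possibly on an enlarged probability space, and $n\mathbb Ew_1^2\le1$. With independent random signs $\varepsilon_k$, define
$$\Gamma_n=\sup_w\ \mathbb E\Big\|\sum_{k=1}^n\varepsilon_kw_kX_k\Big\|.\tag{1.4}$$
The weight $w_k$ may depend on $Y_k$, but not on the other observations.

A Banach space $\mathbb B$ has *type* $s\in[1,2]$ with constant $T$ if $\mathbb E\|\sum\varepsilon_ky_k\|_{\mathbb B}\le T(\sum\|y_k\|_{\mathbb B}^s)^{1/s}$ for all finite families. By the *linear setting in* $\mathbb B$ we mean that $\mathcal Y=\mathbb B$ is separable and that the $f_t$ belong to the dual unit ball.

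**Proposition 1.1.** —

(a) *One has $\Gamma_n^2\le\mathbb E\sup_t\sum_kX_{k,t}^2$.*

(b) *If $X_1$ is centered, then $\Gamma_n^2\le2z\,\mathbb E\|S_n\|+n\mathbb E[M_1^2\mathbf 1_{M_1>z}]$ for all $z\ge0$.*

(c) *In the linear setting, if $\mathbb B$ has type $s$ with constant $T$ and $1/s=1/2+1/q$, then $\Gamma_n\le T\,\big\|(\sum_k\|Y_k\|_{\mathbb B}^q)^{1/q}\big\|_2$, with a maximum when $q=\infty$.*

(d) *Let $\Phi$ be an envelope of the class and let*
$$\mathsf J=\int_0^1\sup_\nu\sqrt{1+\log N\big(\varepsilon\|\Phi\|_{L^2(\nu)},\{f_t\},L^2(\nu)\big)}\,d\varepsilon,$$
*where $N$ is the covering number and $\nu$ ranges over finitely supported probabilities. Then $\Gamma_n\le C\mathsf J\,\|\max_k\Phi(Y_k)\|_2$, both for the class and for its centered version.*

If $M_1\le b$, then (b) gives $\Gamma_n^2\le2b\,\mathbb E\|S_n\|$, which is Bousquet's correction for the norm. For a symmetric class, take $2z$ equal to the truncation level of the variable $\zeta_n$ of [Mar21]. Then (b) gives $\Gamma_n^2\le\frac54n\mathbb E\zeta_n^2\le\frac54nv_n$.

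**Example 1.2.** — Let $Y_1$ be uniform on $[0,1]$, divided into $n$ equal boxes. Take the indicators of all finite unions of rational intervals contained in a single box. This class has infinite VC dimension. Yet $n\sigma^2\le1$ and
$$\Gamma_n^2\le\sup_w\sum_{\text{boxes }I}\mathbb E\Big(\sum_k|w_k|\mathbf 1_I(Y_k)\Big)^2\le2 .$$
The right side of (a) is the expected maximal occupancy, of order $\log n/\log\log n$. The square of (1.4) would also be of that order if the weights were allowed to depend on the whole sample.

## 2. Efron–Stein type inequalities

Let $F=F(Y_1,\dots,Y_n)$ be a square integrable symmetric statistic. Let $F'$ be any square integrable symmetric function of $n-1$ observations, and set
$$D_k=F-F'\big((Y_j)_{j\ne k}\big).$$
The Efron–Stein inequality reads $\operatorname{Var}F\le\mathbb E\sum_kD_k^2$. Let $\Theta$ be the convex hull of the functions $|f_t|$. We keep only the part of the differences that the class cannot cover:
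$$\mathcal R=\inf_{\theta\in\Theta}\sum_{k=1}^n\big(|D_k|-\theta(Y_k)\big)_+^2,\qquad\Delta=(\mathbb E\mathcal R)^{1/2}.$$
Note that the infimum is inside the expectation.

**Theorem 2.1.** — (a) *For all $F$ and $F'$ as above,*
$$\sqrt{\operatorname{Var}F}\le C\big(\sigma\sqrt n+\Gamma_n+\Delta\big).$$

(b) *Let $\eta_1,\dots,\eta_n$ be iid uniform variables independent of the sample, and let $K\ge1$. Suppose that $\sqrt{\operatorname{Var}F}\le A+K\Delta$ for every square integrable statistic $F=\sum_kh(Y_k,\eta_k)$, with $D_k=h(Y_k,\eta_k)$. Then*
$$A\ge\frac{\sigma\sqrt n+\Gamma_n}{CK}.$$

Replacing $Y_k$ by $(Y_k,\eta_k)$ changes neither $\sigma$ nor $\Gamma_n$. So, for every class, law and sample size, $\sigma\sqrt n+\Gamma_n$ is the exact order of the additive term in this inequality. Moreover, it suffices to test the inequality on sums. Part (b) does not say that each individual supremum has fluctuations of this order.

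Theorem 2.1 requires no convexity, as the following application to nonlinear scan statistics illustrates.

**Corollary 2.2.** — *Let $\mathcal C$ be a finite class of measurable sets, of VC dimension $d\ge1$. For $A\in\mathcal C$, let $\Psi_A$ be a measurable function of the multiset of observations falling in $A$, which changes by at most $1$ when a point is added. Then*
$$\operatorname{Var}\Big(\max_{A\in\mathcal C}\Psi_A\Big)\le C\Big(n\max_{A\in\mathcal C}\mathbb P(Y_1\in A)+d\Big).$$

## 3. Fuk–Nagaev type inequalities

### 3.1. General classes

For suprema, the constant in front of $\sigma$ can be brought down to its optimal value.

**Theorem 3.1.** — *Let $Z$ be defined by (1.1), and let $0<u<1$. Then*
$$\sqrt{\operatorname{Var}Z}\le\sigma\sqrt n+C\Gamma_n.\tag{a}$$
*If $M_1\le b$, then*
$$\widetilde Q_{\pm(Z-\mathbb EZ)}(u)\le(\sigma\sqrt n+C\Gamma_n)\sqrt{2\log(1/u)}+Cb\log(e/u).\tag{b}$$
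*If $p>2$ and $\Lambda_p(M_1)<\infty$, then*
$$\widetilde Q_{\pm(Z-\mathbb EZ)}(u)\le(\sigma\sqrt n+C\Gamma_n)\sqrt{2\log(1/u)}+Cp\,\Lambda_p(M_1)(n/u)^{1/p}.\tag{c}$$

### 3.2. Spaces in which no correction is needed

**Theorem 3.2.** — *Let $\mathbb B$ be a separable Banach space and let $p>2$. The following are equivalent. In* (ii) *and* (iii)*, one constant $K$ must work for all $n$, all centered laws, all classes in the linear setting and all $(c_t)$.*

(i) *$\mathbb B$ has type $s$ for some $s>2p/(p+2)$.*

(ii) *There is $K$ such that, for $0<u<1$,*
$$\widetilde Q_{\pm(Z-\mathbb EZ)}(u)\le\sigma\sqrt{2n\log(1/u)}+K\Lambda_p(\|Y_1\|_{\mathbb B})\,(n/u)^{1/p}.$$

(iii) *There is $K$ such that $\mathbb E|Z-\mathbb EZ|\le K\big(\sigma\sqrt n+n^{1/p}\Lambda_p(\|Y_1\|_{\mathbb B})\big)$.*

For example, for $1\le r<\infty$, (ii) holds in $L^r[0,1]$ exactly when $r>2p/(p+2)$.

### 3.3. Application to power-type tails

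Suppose that $\mathsf J<\infty$ and $\Lambda:=\Lambda_p(\Phi(Y_1))<\infty$ for some $p>2$. Then $\|\max_k\Phi(Y_k)\|_2\le\sqrt{p/(p-2)}\,n^{1/p}\Lambda$. Proposition 1.1(d) and Theorem 3.1(c) give, for the centered class,
$$\widetilde Q_{\pm(Z-\mathbb EZ)}(u)\le\sigma\sqrt{2n\log(1/u)}+K_p\,\mathsf J\,\Lambda\,(n/u)^{1/p},$$
where $K_p$ depends only on $p$. This covers the processes of [Mar21, Section 2.3]. The bounds obtained there contain a further term of order $n^{p/(4(p-1))}$, which is of larger order than $n^{1/p}$ for every $p>2$.

## 4. Proofs

### 4.1. Preliminaries

Put $G_n=\sup_w\mathbb E\sup_t\sum_k|w_kX_{k,t}|$. Then
$$\max(\sigma\sqrt n,\Gamma_n)\le G_n\le\sigma\sqrt n+4\Gamma_n.\tag{4.1}$$
The bound $G_n\ge\sigma\sqrt n$ follows by taking $w_k$ proportional to $|X_{k,t}|$. The upper bound follows from symmetrization and the contraction principle [LT91]. We adjoin to $\mathcal Y$ a point $\partial$ at which all functions vanish.

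**Lemma 4.1.** — *Let $(w_i,V_i)$ be finitely many independent pairs in $\mathbb R\times(\mathcal Y\cup\{\partial\})$ such that $\sum_i\mathbb P(V_i\in\cdot)\le4n\,\mathbb P(Y_1\in\cdot)$ on $\mathcal Y$. With $v^2=\sum_i\mathbb Ew_i^2$,*
$$\mathbb E\sup_t\sum_i|w_if_t(V_i)|\le8G_nv,\qquad\mathbb E\sup_t\Big|\sum_i\varepsilon_iw_if_t(V_i)\Big|\le8\Gamma_nv .$$
*In particular, $\Gamma_l\le8\Gamma_n$ for $l\le n$.*

*Proof.* — After averaging over the signs, both suprema are nondecreasing and subadditive functions of the family of pairs. Distribute the pairs at random into eight groups, and consider one group.

Let $\nu_i$ be the law of $(w_i,V_i)$ restricted to $\mathbb R\times\mathcal Y$. Since $1-e^{-x/4}\ge x/8$ on $[0,1]$, the $i$th pair, when present, can be realized as a point of a Poisson process of intensity $\nu_i/4$. Superpose these independent processes, and add points of weight zero until the intensity on $\mathcal Y$ equals $n\mathbb P(Y_1\in\cdot)$. We obtain $N$ iid pairs $(w,Y)$ with $n\mathbb Ew^2\le v^2/4$, where $N$ is Poisson with mean $n$. As $\mathbb E\lceil N/n\rceil\le2$, the group contributes at most $G_nv$, respectively $\Gamma_nv$. □

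Let $b_n$ be the least $z\ge0$ such that $\mathbb P(M_1>z)\le1/n$.

**Lemma 4.2.** — *Both $b_n^2$ and $n\mathbb E[M_1^2\mathbf 1_{M_1>b_n}]$ are at most $e^2\Gamma_n^2$.*

*Proof.* — Both are at most $\beta^2=n\int_0^{1/n}Q_{M_1}^2$, which we may assume positive. Write $M_k=Q_{M_1}(\eta_k)$ with $\eta_k$ uniform, and take $w_k=M_k\mathbf 1_{\eta_k\le1/n}/\beta$. Restricting (1.4) to the event that exactly one $\eta_k$ is at most $1/n$ gives $\Gamma_n\ge(1-1/n)^{n-1}\beta\ge\beta/e$. □

### 4.2. Adaptively chosen regions

The elements of $[m]=\{1,\dots,m\}$ will be called cells, and we write $\theta(I)=\sum_{y\in I}\theta(y)$. In this subsection, $\pi>0$ and $\Theta$ is any compact set of functions $[m]\to[0,1]$ such that
$$\mathbb E\sup_{\theta\in\Theta}\sum_iw_i\theta(V_i)\le\Big(\sum_i\mathbb Ew_i^2\Big)^{1/2}\tag{4.2}$$
for all independent pairs with $w_i\ge0$ and $\sum_i\mathbb P(V_i=y)\le\pi$ for each cell $y$.

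Fix $J\ge0$. A *cascade* consists of $\sigma$-fields $\mathcal F_J\subset\dots\subset\mathcal F_0\subset\mathcal F_{-1}$, random sets of cells $U_J\supset\dots\supset U_0$ and $\omega_j\subset U_j$, and an $\mathcal F_{-1}$-measurable $\theta\in\Theta$, such that:

- $U_j$ is $\mathcal F_j$-measurable and $\pi|U_j|\le2^j$;
- $\omega_j$ is $\mathcal F_{j-1}$-measurable and $|\omega_j|\le2^j$;
- $\mathbb P(I\subset\omega_j\mid\mathcal F_j)\le\pi^{|I|}$ for all $I\subset[m]$.

For $l<0$ we set $\mathcal F_l=\mathcal F_{-1}$ and $U_l=\varnothing$.

**Lemma 4.3.** — *Every cascade satisfies*
$$\sum_{j=0}^J2^{-j}\,\big\|\mathbb E[\theta(\omega_j)\mid\mathcal F_j]\big\|_2^2\le C .$$

The idea is that the later regions are small, so samples from them carry little information about $\omega_j$. Up to a small proportion of its points, $\omega_j$ can then be replaced by an independent sample, and the exceptional points are treated recursively. Three known devices enter the proof: conditioning on a few coordinates to reduce dependence [RT12], measuring information relative to a ghost sample [SZ20], and Marton's sequential coupling [Mrt96].

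*Proof.* — Let $r$ be a large integer, fixed at the end. The constants $C$ do not depend on $r$. For integers $h\ge0$ set $a(h)=2^{\lceil h/40\rceil+4r}$. If $r$ is large enough, then
$$\frac{h+1}{a(h)}\le C16^{-r},\qquad(i+1)\,a(h)\le a(h+r+i)\quad(i\ge0).\tag{4.3}$$
Write $\theta_l=\mathbb E[\theta\mid\mathcal F_l]$, and define for $l\ge1$
$$T_j(h,l)=\max\Big\{\sum_{y\in\omega_j}x_y\theta_{j-l}(y):\ 0\le x_y\le1,\ \sum_yx_y\le2^{j-h}\Big\}.$$
By Jensen's inequality, $\|T_j(h,l)\|_2$ is nondecreasing in $l$. By scaling, any $x\in[0,1]^{\omega_j}$ satisfies
$$\sum_yx_y\theta_{j-l}(y)\le\Big(1+2^{h-j}\sum_yx_y\Big)T_j(h,l).\tag{4.4}$$
Let $A(h)^2$ be the supremum of $\sum_j2^{-j}\mathbb ET_j(h,a(h))^2$ over all cascades, and let $A^*=\sup_h2^{h/4}A(h)$. This number is finite because $T_j(h,l)\le2^{j-h}$. Since $T_j(0,l)=\theta_{j-l}(\omega_j)$, it suffices to bound $A^*$ by a universal constant.

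*Step 1: weights.* Fix $h$ and a cascade. Write
$$a=a(h),\qquad T_j=T_j(h,a),\qquad n_j=2^{j-h},\qquad\ell_j=n_j/a^2 .$$
Call $j$ *large* if $n_j\ge a^{11}$. For large $j$, let $w_j=\lfloor T_j\rfloor$ if this value has conditional probability at least $n_j^{-3}$ given $\mathcal F_j$, and let $w_j=0$ otherwise. As $T_j\le n_j$, we have $\mathbb ET_j^2\le2\mathbb E[w_jT_j]+2$. Using $T_j\le n_j$ for the other indices, we get
$$\sum_j2^{-j}\mathbb ET_j^2\le2\sum_{j\text{ large}}2^{-j}\mathbb E[w_jT_j]+Ca^{11}2^{-h}.\tag{4.5}$$
Until Step 6, $j$ ranges over the set $\mathcal J$ of large indices in one residue class modulo $a$. Put $W_{\mathcal J}^2=\sum_{j\in\mathcal J}2^{-j}\mathbb Ew_j^2$.

All random choices made at stage $j$ are generated by an auxiliary variable $\zeta_j$. These variables are independent of each other and of $\mathcal F_{-1}$. Let $\mathcal H_j=\mathcal F_j\vee\sigma(\zeta_l:l>j)$. The objects built at stage $j$ in Steps 2 and 3, up to and including the table $\mathcal D_j$, are $\mathcal H_{j-a}$-measurable.

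*Step 2: a nearly independent block.* Take the $n_j$ points of $\omega_j$ where $\theta_{j-a}$ is largest, completed by copies of $\partial$ if necessary. List them in uniformly random order as $V_1,\dots,V_{n_j}$. In this step we condition on $\mathcal F_j$ and on a positive value of $w_j$.

Let $\nu$ give mass $2\pi/n_j$ to each cell of $U_j$ and mass $1$ to $\partial$. Its total mass satisfies $|\nu|\le2^{h+2}$. The last property of a cascade and the definition of $w_j$ show that
$$\operatorname{Law}(V_1,\dots,V_k)\le n_j^3\,\nu^{\otimes k}\qquad(k\le n_j/2).\tag{4.6}$$
Let $H_k$ be the mean relative entropy, with respect to $\nu/|\nu|$, of the law of $V_k$ given $V_1,\dots,V_{k-1}$. By exchangeability, $H_k$ is nondecreasing. With $L=n_j/a$, (4.6) gives $\sum_{k\le2L}H_k\le CL(h+1)$, so $H_{L+1}\le C(h+1)$. Hence some $k_0\in\{0,\ell_j,\dots,(a-1)\ell_j\}$, determined by $\mathcal F_j$ and $w_j$, satisfies
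$$H_{k_0+\ell_j+1}-H_{k_0+1}\le C(h+1)/a .$$
Let $\mu_j$ be the law of $V_{k_0+1}$ given $V_{\le k_0}$, and put $B_{j,k}=V_{k_0+k}$ for $1\le k\le\ell_j$. The chain rule, exchangeability and (4.3) give
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(B_{j,\cdot}\mid V_{\le k_0})\,\big\|\,\mu_j^{\otimes\ell_j}\big)=\sum_{k\le\ell_j}(H_{k_0+k}-H_{k_0+1})\le C16^{-r}\ell_j .\tag{4.7}$$

Let $N_j$ be the set of cells with $\mu_j(y)>a\pi/n_j$, so that $\nu(N_j)\le2/a$. Let $\xi$ count the indices $k_0<k\le k_0+n_j/4$ with $V_k\in N_j$. Expanding $2^\xi$ over subsets and using (4.6), we find
$$\mathbb E2^\xi\le n_j^3\,2^{(h+2)L}(1+2/a)^{n_j/4}.$$
Jensen's inequality and exchangeability then give
$$\mathbb P(B_{j,k}\in N_j)\le C(h+1)/a\le C16^{-r}.\tag{4.8}$$

When $w_j=0$, take $k_0=0$, $B_{j,k}=\partial$ and $\mu_j=\delta_\partial$. Set $\mathcal G_j=\mathcal H_j\vee\sigma(w_j,V_{\le k_0})$ and $\alpha_j=2^{-j}a^2w_j$. Averaging over the random order gives, now without conditioning,
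$$2^{-j}\mathbb E[w_jT_j]=\mathbb E\sum_k\alpha_j\theta_{j-a}(B_{j,k})=\mathbb E\sum_k\alpha_j\theta(B_{j,k}).\tag{4.9}$$

*Step 3: hiding the block.* Let $R=a^9$. For each $(j,k)$, form a row of $R$ entries. Place $B_{j,k}$ at a uniform position $\iota_{j,k}$, and fill the other positions with independent *ghosts* of law $\mu_j$. Then replace every entry belonging to $N_j$ by $\partial$. Call the resulting row $\Xi_{j,k}$. Let $\mathcal D_j=(w_j,(\Xi_{j,k})_k)$ and $\mathcal D=(\mathcal D_j)_{j\in\mathcal J}$. For indices outside $\mathcal J$, $\mathcal D_j$ is trivial.

For $i\ge0$, let $P^i_{j,k}$ be the law of $\iota_{j,k}$ given
$$\mathcal G_j,\quad\iota_{j,1},\dots,\iota_{j,k-1},\quad\mathcal D_j,\mathcal D_{j-a},\dots,\mathcal D_{j-ia}.$$
Let $P^{-1}_{j,k}$ be uniform. Define
$$\gamma^i_{j,k}=\Big(1-\frac{P^{i-1}_{j,k}(\iota_{j,k})}{P^i_{j,k}(\iota_{j,k})}\Big)_++\mathbf 1_{\{i=0,\ B_{j,k}\in N_j\}}\in[0,2],\qquad\bar\gamma^i_j=\frac1{\ell_j}\sum_k\gamma^i_{j,k}.$$
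We claim that
$$\mathbb E[\bar\gamma^i_j\mid\mathcal F_j,w_j]\le C4^{-r-i}.\tag{4.10}$$
The first term of $\gamma^i_{j,k}$ has the same conditional mean as the total variation distance between $P^i_{j,k}$ and $P^{i-1}_{j,k}$. By Pinsker's inequality, the chain rule and (4.8), it is therefore enough to bound the conditional mutual information
$$I\big(\iota_{j,\cdot}\,;\mathcal D_{j-ia}\ \big|\ \mathcal G_j,\mathcal D_j,\dots,\mathcal D_{j-(i-1)a}\big),$$
averaged given $\mathcal F_j$ and $w_j$, by $C16^{-r-i}\ell_j$.

For $i=0$, the positions would be independent of the rows if the block had law $\mu_j^{\otimes\ell_j}$. The bound thus follows from (4.7) by data processing.

For $i\ge1$, let $j'=j-ia\in\mathcal J$. Let $\nu'$ give mass $a\pi/n_{j'}$ to each cell of $U_j$ and mass $1$ to $\partial$. Given $\mathcal H_{j'}$, the law of $\mathcal D_{j'}$ is dominated by the product of counting measure on $\{0,\dots,n_{j'}\}$ and $(\nu')^{\otimes R\ell_{j'}}$. For the true entries this is the computation (4.6), without conditioning on the weight. For the ghosts it follows from the removal of $N_{j'}$.

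This dominating measure is $\mathcal G_j$-measurable, while $\iota_{j,\cdot}$ and all the conditioning variables are $\mathcal H_{j'}$-measurable. The information is therefore at most the logarithm of its total mass, which is at most
$$\log(n_{j'}+1)+R\ell_{j'}\log(1+a2^{h+ia})\le C\,i\,a^{10}2^{-ia}\ell_j\le C16^{-r-i}\ell_j .$$
This proves (4.10).

*Step 4: the main term.* Put
$$\chi_{j,k}=\prod_{i\ge0}\min\Big(1,\frac{P^{i-1}_{j,k}(\iota_{j,k})}{P^i_{j,k}(\iota_{j,k})}\Big).$$
Since $\theta\ge0$,
$$\theta(B_{j,k})\le\chi_{j,k}\,\theta\big(\Xi_{j,k}(\iota_{j,k})\big)+\sum_{i\ge0}\gamma^i_{j,k}\,\theta(B_{j,k}).\tag{4.11}$$
Order the pairs $(j,k)$ by decreasing $j$, then by increasing $k$. The $\sigma$-fields generated by $\mathcal D$, $\mathcal G_j$ and $\iota_{j,1},\dots,\iota_{j,k-1}$ increase in this order. Given this $\sigma$-field, the law of $\iota_{j,k}$ is the final value $P^\infty_{j,k}$ of $P^i_{j,k}$, and $\chi_{j,k}P^\infty_{j,k}(\iota_{j,k})\le1/R$.

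Using fresh randomness, set $\iota'_{j,k}=\iota_{j,k}$ with probability $\chi_{j,k}$. Otherwise draw $\iota'_{j,k}$ from the residual law that makes it conditionally uniform. Then the $\iota'_{j,k}$ are iid uniform and independent of $\mathcal D$, and
$$\mathbb E\sum_{j,k}\alpha_j\chi_{j,k}\theta\big(\Xi_{j,k}(\iota_{j,k})\big)\le\mathbb E\sup_{\vartheta\in\Theta}\sum_{j,k}\alpha_j\vartheta\big(\Xi_{j,k}(\iota'_{j,k})\big).$$
The right side depends only on the law of $(\mathcal D,\iota')$. To evaluate it, we may thus take $\iota'$ independent of everything else. The selected entry is then a ghost, except with probability $1/R$. So the right side is at most $E_1+E_2$, where
$$E_1=\mathbb E\sup_\vartheta\sum_{j,k}\alpha_j\vartheta(B'_{j,k}),\qquad E_2=\mathbb E\sup_\vartheta\sum_{j,k}\alpha_j\delta_{j,k}\vartheta(B_{j,k}).$$
Here the $\delta_{j,k}$ are iid Bernoulli variables of mean $1/R$, independent of the cascade and the lists. Given the cascade and the lists, the $B'_{j,k}$ are independent, with $\mathbb P(B'_{j,k}=y)\le(a\pi/n_j)\mathbf 1_{U_j}(y)$ for each cell $y$.

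To bound $E_1$, condition on the cascade and the lists. For fixed $i\ge0$, keep only the $B'_{j,k}$ that fall in $U_{j-i}\setminus U_{j-i-1}$. These sets are disjoint as $j$ varies, so the total intensity at a cell is at most $\pi/a$. Each point is kept with probability at most $\min(1,a2^{h-i})$. Applying (4.2) for each $i$, with weight zero for the discarded points, gives
$$E_1\le\sum_{i\ge0}\min(1,a2^{h-i})^{1/2}\ \mathbb E\Big(\sum_j\alpha_j^2\ell_j\Big)^{1/2}\le Ca^22^{-h/2}W_{\mathcal J}.\tag{4.12}$$

To bound $E_2$, adjoin all the $\zeta_j$ and $\delta_{j,k}$ to every $\mathcal F_l$, and replace $\theta$ by a measurable maximizer $\theta^*$ in $E_2$. This is again a cascade, and in the $j$th term we may replace $\theta^*$ by $\theta^*_{j-a}$. Let $h^*=h+11\log_2a$, so that $2^{j-h^*}=\ell_j/R\ge1$. The factor $1+(R/\ell_j)\sum_k\delta_{j,k}$ is independent of $w_j$ and has $L^2$ norm at most $3$. By (4.4) and the Cauchy–Schwarz inequality,
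$$E_2\le3a^2W_{\mathcal J}A(h^*).\tag{4.13}$$

*Step 5: the exceptional points.* The variables $\alpha_j$, $\gamma^i_{j,k}$ and $B_{j,k}$ are determined by $\mathcal F_{j-(i+1)a}$ and the auxiliary variables. So $\theta$ may be replaced by $\theta_{j-(i+1)a}$ in $\mathbb E\sum_k\alpha_j\gamma^i_{j,k}\theta(B_{j,k})$. Because the order is uniform, the numbers
$$x_y=\frac{a^2}2\,\mathbb E\Big[\sum_k\gamma^i_{j,k}\mathbf 1_{B_{j,k}=y}\,\Big|\,\mathcal F_{-1}\Big],\qquad y\in\omega_j,$$
lie in $[0,1]$. Their sum is at most $n_j\mathbb E[\bar\gamma^i_j\mid\mathcal F_{-1}]$. Write $T_j^i=T_j(h+r+i,(i+1)a)$. From (4.4), (4.10) and $(\bar\gamma_j^i)^2\le2\bar\gamma_j^i$, we get
$$\mathbb E\sum_k\alpha_j\gamma^i_{j,k}\theta(B_{j,k})\le2^{1-j}\,\mathbb E\big[w_j(1+2^{r+i}\bar\gamma^i_j)T^i_j\big]\le C2^{-j}\|w_j\|_2\|T^i_j\|_2 .\tag{4.14}$$

*Step 6: conclusion.* We sum over the $a$ residue classes. We have $\sum_{\mathcal J}W_{\mathcal J}\le\sqrt a\,A(h)$, and $\sum_j2^{-j}\|T_j^i\|_2^2\le A(h+r+i)^2$ by (4.3). Combining (4.5), (4.9) and (4.11)–(4.14), and taking the supremum over cascades, we obtain
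$$A(h)^2\le CA(h)\Big(a^{5/2}2^{-h/2}+a^{5/2}A(h^*)+\sum_{i\ge0}A(h+r+i)\Big)+Ca^{11}2^{-h}.$$
Now $a^{5/2}A(h^*)\le a^{-1/4}2^{-h/4}A^*$, and $a^{11/2}2^{-h/4}$ is bounded by a function of $r$ alone. Hence $A^*\le C_r+C2^{-r/4}A^*$, where $C_r$ depends only on $r$. Choosing $r$ so that $C2^{-r/4}\le1/2$ ends the proof. □

### 4.3. An entropy bound

We return to the notation of Section 2. Let $\mathbb P_\lambda$ be the law with density $e^{\lambda F}/\mathbb Ee^{\lambda F}$, and let $H=\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)$.

**Proposition 4.4.** — *Suppose that $\mathcal Y$ and $\mathcal T$ are finite, that $M_1\le b$, and that $|\lambda D_k|\le1/3$. Then*
$$H\le C\lambda^2\big(G_n^2+b^2(1+H)+\mathbb E_\lambda\mathcal R\big).$$

*Proof.* — Discard the null points of $\mathcal Y$. Label $m\ge8n$ cells by elements of $\mathcal Y$, with frequencies converging to the law of $Y_1$ as $m\to\infty$. We prove the inequality when the sample is a uniform $n$-subset $\omega$ of $[m]$, with $G_n$ computed for iid uniform cells. All its terms converge as $m\to\infty$. For $G_n$, this is because a change of $\varepsilon$ in total variation changes $G_n$ by at most $b\sqrt{n\varepsilon}$.

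Put $\pi=4n/m$. For $y\in\omega$, write $d(y)=|F(\omega)-F'(\omega\setminus y)|$. Choose $\theta\in\Theta$ attaining $\mathcal R$, and put $g=(d-\theta)_+$ on $\omega$.

*The exploration.* We query the cells one at a time, asking whether they belong to $\omega$. When $u$ cells remain, let $U(u)$ be their set, $\mathcal E_u$ the information obtained so far, and $k_u=|\omega\cap U(u)|$. For $y\in U(u)$, let $q_y=\mathbb P_\lambda(y\in\omega\mid\mathcal E_u)$. We query a cell that minimizes $|q_y-k_u/u|$.

Two samples that differ by one exchange have $\mathbb P_\lambda$-probabilities within a factor $2$. Their values of $F$ differ by at most the sum of the two corresponding values of $d$. Pairing samples by the exchange of $y$ and $z$ therefore gives $q_y\le2q_z$ and
$$|q_y-q_z|\le2|\lambda|\,\mathbb E_\lambda[d(y)\mathbf 1_{y\in\omega}+d(z)\mathbf 1_{z\in\omega}\mid\mathcal E_u].$$
The mean of the $q_z$ is $k_u/u$. Averaging over $y$ and $z$, we see that the queried cell satisfies
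$$q_y\le\frac{2k_u}u,\qquad\Big|q_y-\frac{k_u}u\Big|\le\frac{4|\lambda|}u\,\mathbb E_\lambda\big[d(\omega\cap U(u))\mid\mathcal E_u\big].\tag{4.15}$$

Let $u_*$ be the largest $u$ with $k_u\notin[\pi u/8,\pi u/2]$. It exists, since $u=1$ qualifies. Put $\kappa=k_{u_*}$.

Under $\mathbb P$, whatever the querying rule, $k_u$ is hypergeometric with mean $\pi u/4$. If $\kappa=l\ge1$, then either $k_u\ge l$ at $u=\min(m,\lfloor2l/\pi\rfloor)$, or $k_u\le l$ at $u=\lceil8l/\pi\rceil\le m$. The binomial Chernoff bounds hold for hypergeometric laws [Hoe63], so $\mathbb P(\kappa=l)\le2e^{-l/6}$. By the variational formula for entropy,
$$\mathbb E_\lambda\kappa\le12\big(H+\log\mathbb Ee^{\kappa/12}\big)\le C(1+H).\tag{4.16}$$
The chain rule splits $H$ into the contribution $H'$ of the queries made at times $u>u_*$, and the mean conditional entropy $H''$ at time $u_*$.

*Bound on $H''$.* We use the following result of Cryan, Guo and Mousa [CGM21]. For any law on the $\kappa$-subsets of a finite set, deleting a uniformly chosen point multiplies the relative entropy with respect to the uniform law by at most $1-1/\kappa$.

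The conditional entropy at time $u_*$ is therefore at most $\kappa$ times the mean relative entropy of the deleted point given the others. That point has a density proportional to $e^{\lambda D}$, where $|D|=d$ and $|\lambda D|\le1/3$. Bounding entropy by the $\chi^2$ divergence gives
$$H''\le C\lambda^2\,\mathbb E_\lambda\sum_{y\in\omega\cap U(u_*)}d(y)^2\le C\lambda^2\,\mathbb E_\lambda[b^2\kappa+\mathcal R].$$

*Bound on $H'$.* Put $\psi_u=\mathbf 1_{u>u_*}\mathbb E_\lambda[d(\omega\cap U(u))\mid\mathcal E_u]$. For $u>u_*$ we have $\pi u\ge2$ and $\pi/8\le k_u/u\le1/4$. By (4.15) and the $\chi^2$ bound,
$$H'\le C\lambda^2\sum_u\frac{\mathbb E_\lambda\psi_u^2}{\pi u^2}\le C\lambda^2\sum_{j=0}^J2^{-j}\,\mathbb E_\lambda\psi_{u_j}^2 .$$
Here $J=\lceil\log_2(4n)\rceil$, and $u_j$ maximizes $\mathbb E_\lambda\psi_u^2$ among the $u\le m$ with $2^{j-1}<\pi u\le2^j$. Set $u_{-1}=0$, $\mathcal F_j=\mathcal E_{u_j}$ and $U_j=U(u_j)$. Let $\omega_j$ be the set of points of $\omega$ found at times $u$ with $\max(u_*,u_{j-1})<u\le u_j$.

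These objects satisfy the three conditions of a cascade under $\mathbb P_\lambda$. Only the last one needs a comment. At times $u>u_*$, each query succeeds with probability at most $\pi$, by (4.15). Give each cell of $I\subset U_j$ the value $\pi$ until it is queried, and afterwards the indicator that it belongs to $\omega_j$. The product of these values is a supermartingale, which proves the condition.

By Lemma 4.1, the class $\Theta/(8G_n+b)$ satisfies (4.2). On $\{u_j>u_*\}$, we have $\kappa\le k_{u_j}\le2^j$ and
$$d(\omega\cap U_j)\le\sum_{l\le j}\theta(\omega_l)+b\kappa+\sum_{l\le2^j}g^*_l,$$
where $g^*$ is the nonincreasing rearrangement of $g$, completed by zeros. We bound the contributions of these three terms to $\sum_j2^{-j}\mathbb E_\lambda\psi_{u_j}^2$, using conditional Jensen each time.

- The first contributes at most $C(G_n+b)^2$, by Lemma 4.3 and Young's inequality for convolution with $(2^{-i/2})_{i\ge0}$.
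- The second contributes at most $Cb^2\,\mathbb E_\lambda\sum_{2^j\ge\kappa}2^{-j}\kappa^2\le Cb^2\,\mathbb E_\lambda\kappa$.
- The third contributes at most $C\,\mathbb E_\lambda\mathcal R$, by Hardy's inequality.

Together with (4.16), these bounds prove the proposition. □

### 4.4. Proofs of Section 2

*Proof of Theorem 2.1(a).* — Replace $f_t$ by $\min(|f_t|,b_n)$. This does not increase $G_n$, and by Lemma 4.2 it increases $\Delta$ by at most $e\Gamma_n$. By dominated convergence we may take $\mathcal T$ finite.

Approximate the functions uniformly from below by nonnegative simple functions. Approximate $F$ and $F'$ in $L^2$ by their conditional expectations along refining finite partitions of $\mathcal Y$. Since $\operatorname{Var}F$ and $\Delta$ are continuous under these approximations, we may take $\mathcal Y$ finite.

As $\lambda\to0$, we have $H/\lambda^2\to\frac12\operatorname{Var}F$. Proposition 4.4 thus gives $\operatorname{Var}F\le C(G_n^2+b_n^2+\Delta^2)$. We conclude by (4.1) and Lemma 4.2. □

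*Proof of Theorem 2.1(b).* — Choose a finite subclass and a multiplier $w_k\ge0$ such that $\mathbb E\max_t\sum_kw_k|X_{k,t}|\ge G_n/2$. Split $\eta_k$ into two independent uniform variables. We use the first to generate $w_k$ and absorb it into $Y_k$. Let $\tau$ be the first maximizing index, which is a symmetric statistic. For $0\le l<n$, put
$$\phi_l=\mathbb E\big[\,|X_{1,\tau}|\ \big|\ Y_1,\dots,Y_{l+1}\big],\qquad\phi_0=\phi(Y_1).$$
By the Cauchy–Schwarz inequality, $n\mathbb E\phi_0^2\ge G_n^2/4$.

Freeze $Y_2,\dots,Y_{l+1}$, and use $\phi_l$, as a function of its first argument, to weight each of the other $n-l$ observations. If $v^2$ is the resulting sum of second moments, symmetry and Lemma 4.1 give $v^2\le8G_nv$. Hence
$$\mathbb E\phi_l^2\le64G_n^2/(n-l).$$
Let $\rho(l)=\mathbb E(\phi_l-\phi_0)^2$. The Hoeffding decomposition, given $Y_1$, shows that $\rho(l)=\sum_{i\ge1}\binom li\rho_i$ with $\rho_i\ge0$. So $\rho(l)/l$ is nondecreasing. It follows that $\rho(l)\le ClG_n^2/n^2$ for $l\le n/2$, while $\rho(l)\le64G_n^2$ for all $l$.

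Let $\delta\le1/4$, and let $L$ be binomial with parameters $n-1$ and $\delta$. By Chebyshev's inequality, $\mathbb P(L>n/2)\le16\delta/n$. Therefore $\mathbb E\rho(L)\le C\delta G_n^2/n$.

Use the second part of $\eta_k$ to generate Bernoulli variables $\delta_k$ of mean $\delta$, and take $F=\sum_k\delta_k\phi(Y_k)$. Then $\operatorname{Var}F\ge n\delta(1-\delta)\mathbb E\phi_0^2\ge\delta G_n^2/9$.

Let $\tau'$ be the value of $\tau$ after the observations with $\delta_k=0$ have been resampled. Let $\theta\in\Theta$ be the average of $|f_{\tau'}|$ over this resampling. Then
$$\Delta^2\le\mathbb E\sum_k\delta_k\big(\phi(Y_k)-\theta(Y_k)\big)^2=n\delta\,\mathbb E\rho(L)\le C\delta^2G_n^2 .$$
Thus $A\ge G_n(\sqrt\delta/3-CK\delta)$, with $C\ge1$. Take $\sqrt\delta=1/(6CK)$ and use (4.1). □

*Proof of Corollary 2.2.* — Take the indicators of the sets of $\mathcal C$ as the class, and let $F'$ be the same maximum computed on $n-1$ points. Let $A$ and $A_k$ be maximizers with and without $Y_k$. Then $|D_k|\le\mathbf 1_A(Y_k)+\mathbf 1_{A_k}(Y_k)$. Since $A_k$ is independent of $Y_k$, we get $\Delta^2\le n\sigma^2$.

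For a VC class with envelope $1$ one has $\mathsf J\le C\sqrt d$ [VW96, Theorem 2.6.4]. Now apply Theorem 2.1(a) and Proposition 1.1(d). □

### 4.5. Proofs of Section 3

*Proof of Theorem 3.1.* — Suppose first that $M_1\le b$. We may take $\mathcal T$ finite. We shall prove that
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2(\sigma\sqrt n+C\Gamma_n+Cb)^2}{2(1-Cb|\lambda|)}\qquad(Cb|\lambda|<1).\tag{4.17}$$

*A first bound.* Take $F=Z$, and let $F'$ be the same maximum with one summand omitted. Let $\tau$ and $\tau_k$ be the first maximizers with and without $X_k$. As in [Mar21], $X_{k,\tau_k}\le D_k\le X_{k,\tau}$. Hence $|D_k|\le b$ and $\mathcal R\le\sum_kX_{k,\tau_k}^2$.

If $b|\lambda|\le1/3$, the conditional density of $Y_k$ under $\mathbb P_\lambda$, given the other observations, is at most $2$. So $\mathbb E_\lambda\mathcal R\le2n\sigma^2$. For finite $\mathcal Y$ and $|\lambda|\le1/(Cb)$, Proposition 4.4 now gives $H\le C\lambda^2(G_n^2+b^2)$. Since $H/\lambda^2$ is the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$, we get
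$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le C\lambda^2(n\sigma^2+\Gamma_n^2+b^2)\qquad(|\lambda|\le1/(Cb)).\tag{4.18}$$
Centering has not been used so far, and (4.18) extends to general $\mathcal Y$ by uniform approximation of the $f_t$.

*The martingale increments.* We now use a weighted form of the exchangeability argument of [Mar21]. Consider the Doob increment of $Z$ at which $l$ observations remain unrevealed. Condition on the past, absorb it into $(c_t)$, and rename the remaining summands $X_1,\dots,X_l$. The increment is $I=\mathbb E[Z\mid Y_1]-\mathbb EZ$, and $|I|\le2b$.

Let $Z'$ and $\tau'$ be obtained by replacing $X_1$ with an independent copy $X_1'$. Then
$$X_{1,\tau'}-X'_{1,\tau'}\le Z-Z'\le X_{1,\tau}-X'_{1,\tau}.$$
Put $\xi=\mathbb E[X_{1,\tau'}\mid Y_1]$ and $\beta=\mathbb EX_{1,\tau}$. We have $\mathbb E\xi=0$, $\|\xi\|_2\le\sigma$ and $\xi-\beta\le I\le\mathbb E[X_{1,\tau}\mid Y_1]$.

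Let $h\ge0$ be a bounded function on $\mathcal Y$, and let $m_t=\mathbb E[h(Y_1)X_{1,t}]$. Then $\mathbb E[h(Y_1)\xi]=\mathbb Em_{\tau'}=\mathbb Em_\tau$. By exchangeability and symmetrization,
$$\mathbb E[h(Y_1)(I-\xi)]\le\frac1l\,\mathbb E\sum_{k\le l}\big(h(Y_k)X_{k,\tau}-m_\tau\big)\le\gamma\|h\|_2,\qquad\gamma=\frac{2\Gamma_l}{\sqrt l}.$$
For $h=1$, the second inequality gives $\beta\le\gamma$. For $h=I-\xi+\beta$, we get $\|I-\xi\|_2^2\le\gamma(\|I-\xi\|_2+\gamma)$, whence $\|I-\xi\|_2\le2\gamma$. By Lemma 4.1,
$$\|I\|_2\le\sigma+g/\sqrt l,\qquad g=32\Gamma_n .$$

Let $l_0$ be the largest $l\in\{0,\dots,n\}$ with $l\sigma^2\le g^2$. The conditional variances of the first $n-l_0$ increments have deterministic bounds whose sum is at most
$$\sum_{l_0<l\le n}\big(\sigma^2+3\sigma g/\sqrt l\big)\le n\sigma^2+6\sigma g\sqrt n .$$
Apply (4.18) to the last $l_0$ observations, conditionally on the others. Then apply Bernstein's bound on the Laplace transform to each earlier increment. This proves (4.17), and (b) follows from (1.2).

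*Truncation.* In the general case, define $\bar Z$ from the variables $X_k\mathbf 1_{M_k\le b_n}-\mathbb E[X_k\mathbf 1_{M_k\le b_n}]$. They are bounded by $2b_n$, their wimpy variance is at most $\sigma^2$, and their multiplier average is at most $\Gamma_n+b_n$. Moreover,
$$|Z-\bar Z|\le W+\mathbb EW,\qquad W=\sum_kM_k\mathbf 1_{M_k>b_n}.$$
By Lemma 4.2, $b_n\le e\Gamma_n$ and $\mathbb EW^2\le2n\mathbb E[M_1^2\mathbf 1_{M_1>b_n}]\le C\Gamma_n^2$. So (a) follows from (4.17) for $\bar Z$.

For (c), write $\Lambda=\Lambda_p(M_1)$, so that $b_n\le n^{1/p}\Lambda$. The variable $W$ is stochastically dominated by $n^{1/p}\Lambda\sum_{i\ge1}\mathbf 1_{N\ge i}\,\eta_i^{-1/p}$. Here $N$ is binomial with parameters $n$ and $1/n$, and the $\eta_i$ are iid uniform and independent of $N$. Since $\mathbb P(N\ge i)\le1/i!$, subadditivity gives
$$\widetilde Q_W(u)\le\frac p{p-1}\,\Lambda(n/u)^{1/p}\sum_{i\ge1}(i!)^{-1/p}\le Cp\,\Lambda(n/u)^{1/p}.$$
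Finally, $\widetilde Q_{\pm(Z-\mathbb EZ)}\le\widetilde Q_{\pm(\bar Z-\mathbb E\bar Z)}+4\widetilde Q_W$. We apply (b) to $\bar Z$ and use $\log(e/u)\le pu^{-1/p}$. □

*Proof of Theorem 3.2.* — (i) ⇒ (ii). We may assume that $s<2$. The exponent $q$ of Proposition 1.1(c) is then finite and larger than $p$. Put $z=n^{1/p}\Lambda_p(\|Y_1\|_{\mathbb B})$ and split the norms at level $z$. Integrating the tail gives
$$\Gamma_n\le T\big(n\mathbb E[\|Y_1\|_{\mathbb B}^q\mathbf 1_{\|Y_1\|_{\mathbb B}\le z}]\big)^{1/q}+T\big(n\mathbb E[\|Y_1\|_{\mathbb B}^2\mathbf 1_{\|Y_1\|_{\mathbb B}>z}]\big)^{1/2}\le K_{p,q}Tz .$$
As $\sqrt{2\log(1/u)}\le\sqrt p\,u^{-1/p}$, Theorem 3.1(c) gives (ii).

(ii) ⇒ (iii). One has $\widetilde Q_{Z-\mathbb EZ}(1/2)=\mathbb E|Z-\operatorname{Med}Z|\ge\frac12\mathbb E|Z-\mathbb EZ|$.

(iii) ⇒ (i). Let now $s=2p/(p+2)\in(1,2)$, and suppose that $\mathbb B$ has no type larger than $s$. By the Maurey–Pisier theorem [MP76], $\mathbb B$ contains a $2$-isomorphic copy of every finite-dimensional space $\ell_s^d$. By the Hahn–Banach theorem, (iii) holds in all these spaces with constant $2K$.

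Fix integers $J$ and $N$, put $\lambda_j=2^jN$ for $1\le j\le J$, and let $n\ge\sum_j\lambda_j$. We work in $\ell_s^{Jd}$, with basis $(e_{j,i})$. With probability $\lambda_j/n$, let $Y_1=\pm\lambda_j^{-1/p}e_{j,i}$, where the sign and $i\le d$ are uniform. With the remaining probability, let $Y_1=0$. Then $n\mathbb P(\|Y_1\|_s>z)\le2z^{-p}$, so $n^{1/p}\Lambda_p(\|Y_1\|_s)\le2$.

Let $S_n^{(j)}$ be the $j$th block of $\sum_kY_k$, and consider
$$Z=J^{1/s-1}\sum_{j\le J}\|S_n^{(j)}\|_s .$$
By Hölder's inequality, $Z$ is a supremum over a countable subset of the dual unit ball. We take three successive limits.

- As $d\to\infty$, we have $\sigma\to0$, because the dual exponent is finite. Also $Z$ converges in law to $J^{1/s-1}\sum_j\lambda_j^{-1/p}N_j^{1/s}$, where $N_j$ counts the summands in block $j$.
- As $n\to\infty$, the $N_j$ become independent Poisson variables with means $\lambda_j$.
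- As $N\to\infty$, the variable $\lambda_j^{-1/p}(N_j^{1/s}-\lambda_j^{1/s})$ becomes centered Gaussian with variance $s^{-2}$, because $1/s-1/2=1/p$.

If $Z'$ is an independent copy of $Z$, then $Z-Z'$ tends in law to a centered Gaussian variable with standard deviation $\sqrt2\,J^{1/p}/s$. By (iii) and Fatou's lemma, the first absolute moment of this limit is at most $8K$. This is impossible for large $J$. □

## Appendix A. Additional proofs

*Proof of Proposition 1.1.* — We may take $\mathcal T$ finite. Part (a) is the Cauchy–Schwarz inequality.

For (b), write $\|\sum_k\varepsilon_kw_kX_k\|=\varsigma\sum_k\varepsilon_kw_kX_{k,\tau}$, with a random sign $\varsigma$ and a random index $\tau$. Put $\beta_k=\mathbb E_\varepsilon[\varsigma\varepsilon_kX_{k,\tau}]$. Then $|\beta_k|\le M_k$ and, by the symmetry of the signs, $\sum_k|\beta_k|\le\mathbb E_\varepsilon\|\sum_k\varepsilon_kX_k\|$. Consequently,
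$$\Big(\mathbb E\sum_kw_k\beta_k\Big)^2\le\mathbb E\sum_k\beta_k^2\le z\,\mathbb E\Big\|\sum_k\varepsilon_kX_k\Big\|+n\mathbb E[M_1^2\mathbf 1_{M_1>z}].$$
It remains to use $\mathbb E\|\sum_k\varepsilon_kX_k\|\le2\mathbb E\|S_n\|$.

For (c), the type inequality and Hölder's inequality bound the average over the signs by $T(\sum_kw_k^2)^{1/2}(\sum_k\|Y_k\|_{\mathbb B}^q)^{1/q}$.

For (d), apply Dudley's entropy bound [VW96, Corollary 2.2.8] with $\nu$ proportional to $\sum_kw_k^2\delta_{Y_k}$. It bounds the same average by $C\mathsf J(\sum_kw_k^2\Phi(Y_k)^2)^{1/2}$.

In both cases we conclude by the Cauchy–Schwarz inequality. Centering the class adds at most $\mathbb E\Phi(Y_1)$ to $\Gamma_n$. □
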